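\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\optd}{\mathrm{opt}^k_{\mathrm{diam}}}
\newcommand{\optc}{\mathrm{opt}^k_{\mathrm{cen}}}

\title{Spherical cubes in polynomial time\\ and fully dynamic hierarchical $k$-center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized rounding $R$ from $\RR^s$ to $\ZZ^s$ that moves every coordinate by less than $1$, satisfies $\Pr[R(x)\ne R(y)]=O(\|x-y\|_2)$, and can be evaluated in expected time polynomial in $s$. The ``spherical cubes'' of Kindler, O'Donnell, Rao and Wigderson have the same guarantee but take exponential time, while a randomly shifted grid loses a factor $\sqrt s$. The rounding yields a locality-sensitive hash family for $\RR^d$ with exponent $O(1/c^2)$ and evaluation time $d\cdot c^{O(1)}$.

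We use it to maintain a hierarchical $k$-center and diameter $k$-clustering of $n$ points from $\{1,\dots,\Delta\}^d$. The hierarchy is an $O(\sqrt{\log n/\log\log n})$-approximation for every $k$. Insertions, deletions and cluster queries take expected amortized time $d\log^{O(1)}(nd\Delta)$. To our knowledge, the best previous ratio at this speed was $(\log n)^{1-o(1)}$, even for a static point set and $k=n-1$.
\end{abstract}

\section{Introduction}

The $k$-center problem asks for $k$ centers that minimize the largest distance from an input point to its center. The diameter $k$-clustering problem asks for a partition into $k$ clusters that minimizes the largest diameter. Both have simple $2$-approximations~\cite{Gon85,HS86}. Dasgupta and Long~\cite{DL05} showed that one nested sequence of clusterings can be an $8$-approximation for all $k$ at once.

Schmidt and Sohler~\cite{SS19} studied how to maintain such a hierarchy in Euclidean space when points are inserted and deleted. In constant dimension they obtain a constant ratio in polylogarithmic time. In high dimension they give an $O(d\ell)$-approximation whose deletion time contains a factor $n^{1/\ell}$. After dimension reduction, this is a ratio of $O(\log^2n/\log\log n)$ if all operations are to take polylogarithmic time. We ask how good a hierarchy can be maintained at this speed.

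Their factor $d$ comes from randomly shifted grids. A grid with cells of diameter $D$ separates $x$ and $y$ with probability up to about $d\|x-y\|_2/D$. Carving out random balls improves $d$ to $O(\sqrt d)$~\cite{CCGGP98}, but locating the cell of a point then takes time exponential in $d$. The same gap appears in locality-sensitive hashing (LSH)~\cite{IM98}. For approximation $c$, grids give the exponent $O(1/c)$~\cite{DIIM04}. Balls give $O(1/c^2)$~\cite{AI06}, with an evaluation time that is exponential in a power of $c$. This cost does not matter for constant $c$, and Bateni et al.~\cite{BEF23} obtain a dynamic $O(c)$-approximation for $k$-center, for one given $k$, in time $n^{1/c^2+o(1)}$. Within polylogarithmic time, however, one can only afford balls of dimension $O(\log\log n)$, and the ratio remains $(\log n)^{1-o(1)}$.

Our main contribution is a partition that is as stable as ball carving and can be evaluated in polynomial time.

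\begin{restatable}{theorem}{thmRound}\label{thm:round}
For every $s\ge1$ there is a random map $R:\RR^s\to\ZZ^s$ with the following properties for all $x,y\in\RR^s$.
\begin{itemize}
\item[(a)] Almost surely, $\|R(x)-x\|_\infty<1$ and $R(x+u)=R(x)+u$ for all $u\in\ZZ^s$.
\item[(b)] $\Pr[R(x)\ne R(y)]\le 40\,\|x-y\|_2$.
\item[(c)] $R(x)$ can be computed in expected time $O(s^6)$. This includes drawing the random choices that the computation reads.
\end{itemize}
\end{restatable}

Kindler, O'Donnell, Rao and Wigderson~\cite{KORW08} proved (a) and (b), with the constant $2\pi$, by a sampling procedure that needs exponentially many trials. The new part is (c). The lack of efficient tilings with small surface area is also an obstacle in replicable statistics~\cite{HIKLY24}. Property (b) is optimal up to the constant, because (a) forces $R$ to change along every axis-parallel segment of length $1$.

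We derive the following result on dynamic clustering in Section~\ref{sec:high}.

\begin{restatable}{theorem}{thmDyn}\label{thm:dyn}
Let $\ell\ge1$ be an integer. There is a data structure that maintains a pointwise $O(\sqrt\ell)$-approximate hierarchy for $k$-center and diameter $k$-clustering under insertions and deletions of points from $\{1,\dots,\Delta\}^d$. Insertions, deletions and cluster queries take expected amortized time
\[
O\big(n^{1/\ell}\,(d\log^2n+\log^7n)\,\log(d\Delta)\big),
\]
where $n$ is the current number of distinct points. At any fixed time, with probability at least $1-1/n^2$, all queries are answered correctly.
\end{restatable}

There is no hidden factor $n^{o(1)}$ or $2^{O(\ell)}$ in this bound, so $\ell$ may grow with $n$. The choice $\ell=\lceil\log n/\log\log n\rceil$ gives $n^{1/\ell}\le\log n$.

\begin{corollary}\label{cor:polylog}
A pointwise $O(\sqrt{\log n/\log\log n})$-approximate hierarchy can be maintained in expected amortized time $d\log^{O(1)}(nd\Delta)$ per operation.
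\end{corollary}

For $k=n-1$, diameter clustering is the closest pair problem. A better ratio in Corollary~\ref{cor:polylog} would therefore give an $o(\sqrt{\log n/\log\log n})$-approximate closest pair in near-linear time. The standard LSH framework cannot achieve this, since its exponent is $\Omega(1/c^2)$~\cite{OWZ14}. We do not prove a lower bound for general algorithms, and a constant ratio in polylogarithmic time remains open. We have not optimized constants or polynomial degrees.

\paragraph{Additional related work.}
Our rounding keeps two ingredients of~\cite{KORW08}. Shifts are weighted by a product density that vanishes on the grid walls, and every point uses the first shift that it accepts in a shared random sequence (correlated sampling, see~\cite{Hol09}). Merging lists along a binary tree under modular constraints is familiar from Wagner's algorithm for the generalized birthday problem~\cite{Wag02}. Our new ingredient is an acceptance rule that can be searched along such a tree without losing stability.

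Cross-polytope hashing~\cite{AILRS15} and data-dependent methods~\cite{ALRW17} also reach exponents of order $1/c^2$. Their guarantees contain $o(1)$ terms in the exponent and do not yield polylogarithmic time for $c$ near $\sqrt{\log n}$. Choosing centers so that no two share a hash bucket is the approach of~\cite{SS19,BEF23}. We maintain such centers with the hypergraph matching algorithm of Assadi and Solomon~\cite{AS21}. For dynamic $k$-center in doubling metrics see~\cite{GHLSS21}. In general metrics, the update time must grow linearly with $k$~\cite{BEF23}; see~\cite{GS26} for recent algorithms.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\log$ for the binary logarithm. We use the real RAM with the floor function and with uniform and Gaussian random numbers. The model does not hide large numbers: the rounding in dimension $s$ only compares products of $O(s)$ factors. The sequence of updates is independent of the random choices of the data structure.

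\subsection{The Hierarchical Clustering Problem}

Let $P\subseteq\{1,\dots,\Delta\}^d$ be nonempty. As in~\cite{AR22}, a \emph{$k$-clustering} is a partition of $P$ into at most $k$ clusters. Each cluster is given a center from $P$. A \emph{hierarchy} consists of a $k$-clustering $\mathcal C_k$ for every $k\ge1$, such that $\mathcal C_{k+1}$ refines or equals $\mathcal C_k$. Performing the merges one at a time turns it into a dendrogram with exactly $k$ clusters at step $k$, without increasing any cost.

Let $\optd$ and $\optc$ be the optimal diameter and radius for $k$ clusters. The optimal centers may lie anywhere in $\RR^d$. A hierarchy is \emph{pointwise $\alpha$-approximate} if, for every $k$, each cluster of $\mathcal C_k$ has diameter at most $\alpha\cdot\optd$ and lies within distance $\alpha\cdot\optc$ of its center. For $p\in P$, the query {\sc Cluster}$(p,k)$ returns the center of the cluster of $p$ in $\mathcal C_k$. Our hierarchies give different centers to different clusters of $\mathcal C_k$.

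\section{Hierarchies from Separated Sets}\label{sec:good}

We first describe the object that we maintain. It is a variant of the good families of~\cite{SS19} in which the sets need not be nested, so that the levels can be updated independently. Let $r_i=2^{i-1}$ and $L=\lceil\log(\sqrt d\,\Delta)\rceil+1$.

\begin{definition}\label{def:good}
Sets $P_1,\dots,P_L\subseteq P$ with maps $\pi_i:P\to P_i$ form a \emph{$c$-good family} if, for every $i$,
\begin{itemize}
\item[(a)] distinct points of $P_i$ are more than $r_i$ apart, and
\item[(b)] $\|p-\pi_i(p)\|\le c\,r_i$ for all $p\in P$.
\end{itemize}
\end{definition}

We set $P_0=P$, which satisfies (a) because $r_0=1/2$. Since $r_L$ is at least the diameter of $P$, we have $|P_L|=1$. For $p\in P$, let $p^0=p$ and $p^i=\pi_i(p^{i-1})$. Let $i(k)$ be the smallest $i$ with $|P_i|\le k$. The clustering $\mathcal C_k$ groups the points $p$ by their center $p^{i(k)}$.

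\begin{lemma}\label{lem:good}
For a $c$-good family, the clusterings $\mathcal C_k$ form a pointwise $8c$-approximate hierarchy.
\end{lemma}
\begin{proof}
The clustering $\mathcal C_k$ has at most $|P_{i(k)}|\le k$ clusters. The clusterings are nested because $i(k)$ is nonincreasing in $k$ and $p^{i-1}$ determines $p^i$. Let $i=i(k)$. If $i=0$, the cost is zero. Otherwise $P_{i-1}$ contains $k+1$ points at pairwise distance more than $2^{i-2}$. Hence $\optd\ge2^{i-2}$ and $\optc\ge2^{i-3}$. Every point satisfies $\|p-p^i\|\le c(r_1+\dots+r_i)<c\,2^i$. So the radius of $\mathcal C_k$ is at most $c\,2^i$ and its diameter is at most $c\,2^{i+1}$.
\end{proof}

\section{Rounding in Polynomial Time}\label{sec:round}

In this section we prove Theorem~\ref{thm:round}. By adding zero coordinates, we may assume that $s\ge2$ is a power of two. Let $f$ be the function of period $1$ with $f(y)=16y^2(1-y)^2$ on $[0,1]$. It is continuously differentiable, takes values in $[0,1]$, and vanishes exactly at the integers. Since $f'(y)^2/f(y)=64(1-2y)^2$ on $(0,1)$, we have
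\begin{equation}\label{eq:f}
\kappa:=\int_0^1f=\frac8{15},\qquad \int_0^1f'=0,\qquad \frac1\kappa\int_0^1\frac{(f')^2}{f}=40 .
\end{equation}

\paragraph{General idea.}
We round $x$ to $\lfloor x+z\rfloor$ for a shift $z\in[0,1)^s$ that $x$ accepts. Suppose, as in~\cite{KORW08}, that $x$ accepts a random $z$ with probability $\prod_if(x_i+z_i)$. When $x$ moves in direction $\delta$, the logarithmic derivative of this product is a sum of independent terms with mean zero. It is therefore of order $\|\delta\|_2$. But only a fraction $\kappa^s$ of the shifts is accepted. Testing each coordinate separately is efficient, but the terms then no longer cancel and we get $\|\delta\|_1$.

We test along a binary tree. A shift can pass at a node only if both of its halves pass, and two halves that pass can be combined with probability at least $1/s$. This allows a bottom-up search with lists of polynomial size. At each node the score is a product, except with probability $O(1/\log s)$. Over all $\log s$ levels, the cancellation therefore weakens by only a constant factor.

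\subsection{Scores}

Fix a complete binary tree whose leaves are the coordinates $1,\dots,s$. Let $|v|$ be the number of leaves below the node $v$. A \emph{candidate} is a pair $(z,w)$ of a shift $z\in[0,1)$ and a weight $w>0$. Given $x\in\RR^s$ and one candidate $(z_i,w_i)$ per coordinate, we define \emph{scores} in $(0,\infty]$ by
\begin{equation}\label{eq:score}
U_i=\frac{w_i}{f(x_i+z_i)},\qquad\quad U_v=\max\{U_l^2,\ U_r^2,\ s\,U_lU_r\},
\end{equation}
where $i$ is a leaf and $v$ is an inner node with children $l$ and $r$. The node $v$ is \emph{light} at $x$ if $U_v\le1$. All descendants of a light node are light, so all weights below it are at most $1$. Multiplying all weights below $v$ by $\tau$ multiplies $U_v$ by $\tau^{|v|}$.

In this subsection the candidates are independent and uniform in $[0,1)\times(0,1]$. For independent uniform $X,Y\in(0,1]$ and $0<t\le1$ we have $\Pr[XY\le t]=t(1+\ln(1/t))$. We set
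\[
q=\Pr[sXY\le1]=\frac{1+\ln s}{s}\in[1/s,1].
\]

\begin{lemma}\label{lem:scale}
Let $V$ be a function of the candidates below $v$ with values in $(0,\infty]$. Suppose that multiplying all weights by $\tau$ multiplies $V$ by $\tau^{|v|}$, and that $V\le1$ forces all weights to be at most $1$. Let $B$ be an event that is invariant under such multiplications. Then, for $0<t\le1$,
\[
\Pr[V\le t\text{ and }B]=t\cdot\Pr[V\le1\text{ and }B].
\]
In particular, given $V\le1$, the value $V$ is uniform and independent of $B$.
\end{lemma}
\begin{proof}
Multiplying the $|v|$ weights by $t^{1/|v|}$ maps $\{V\le1\}\cap B$ bijectively onto $\{V\le t\}\cap B$ and multiplies volumes by $t$. Both sets lie in the sample space.
\end{proof}

The next lemma gives the probability of being light. It also bounds how much this probability can grow when some subtrees are made as favorable as possible.

\begin{lemma}\label{lem:pinned}
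For every $x$, a node $v$ is light with probability $\gamma_v=\kappa^{|v|}q^{|v|-1}$. Moreover, let $A$ be a set of nodes with disjoint subtrees that have $a$ leaves in total. If the scores of the nodes in $A$ are replaced by $0$, then the root is light with probability at most
\[
\kappa^{s-a}\,q^{s-1-a+|A|}\,s^{2|A|}.
\]
\end{lemma}
\begin{proof}
Delete all nodes strictly below $A$. For a remaining node $u$, let $\alpha_u$ be the fraction of its original leaves that are not in a subtree of $A$. We show by induction that $\Pr[U_u\le t]=\beta_ut^{\alpha_u}$ for $0<t\le1$ and a constant $\beta_u$. For $u\in A$ this holds with $\beta_u=1$. For any other leaf it holds with $\beta_u=\kappa$.

Let $u$ have children $l$ and $r$. The event $U_u\le t$ requires $U_l,U_r\le\sqrt t$. Given this, $U_l/\sqrt t$ and $U_r/\sqrt t$ are distributed as $X^{1/\alpha_l}$ and $Y^{1/\alpha_r}$, where $X^{1/0}$ means $0$. Since $\alpha_u=(\alpha_l+\alpha_r)/2$, the claim holds with
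\[
\beta_u=\beta_l\,\beta_r\,q_u,\qquad q_u=\Pr[s\,X^{1/\alpha_l}Y^{1/\alpha_r}\le1].
\]
If $A$ is empty, then $q_u=q$ for all $u$, which gives the formula for $\gamma_v$. In general, let $\alpha=\min\{\alpha_l,\alpha_r\}$. Then
\[
q_u\le\Pr[XY\le s^{-\alpha}]=s^{-\alpha}(1+\alpha\ln s)\le q\,s^{1-\alpha}\le q\,s^{(1-\alpha_l)+(1-\alpha_r)}.
\]
The remaining tree has $s-a$ leaves outside $A$ and $s-1-a+|A|$ inner nodes. A node $v\in A$ contributes $|v|/|u|$ to $1-\alpha_u$ for $u=v$ and for each ancestor $u$. Its total contribution is at most $2$, so $\sum_u(1-\alpha_u)\le2|A|$. Multiplying the bounds proves the lemma.
\end{proof}

We now show that lightness is stable in the Euclidean norm. Let $\gamma=\kappa^sq^{s-1}$ be the probability that the root is light.

\begin{lemma}\label{lem:stable}
Let $x,y\in\RR^s$. The probability that the root is light at some but not all points of the segment from $x$ to $y$ is at most $14\,\gamma\,\|x-y\|$.
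\end{lemma}
\begin{proof}
Let $\delta=y-x$, and let $\delta_v$ be its restriction to the coordinates below $v$. Let $U_v(t)$ be the score at $x+t\delta$, and let $D_v=\frac{d}{dt}\ln U_v(t)$. Put $\eta=1/(1+\ln s)$. We claim that, for every fixed $t$,
\begin{equation}\label{eq:var}
\E[D_v\mid U_v\le1]=0,\qquad \E[D_v^2\mid U_v\le1]=40\,(1+\eta)^{\log|v|}\,\|\delta_v\|^2 .
\end{equation}

Given that a leaf $i$ is light, the fractional part of $x_i+t\delta_i+z_i$ has density $f/\kappa$, and $D_i$ is the value of $-\delta_if'/f$ there. So \eqref{eq:var} follows from \eqref{eq:f}.

Let $v$ have children $l$ and $r$, and condition on both being light. Scaling the weights below $l$ does not change $D_l$, and likewise for $r$. By Lemma~\ref{lem:scale}, the four variables $U_l,U_r,D_l,D_r$ are independent, and $U_l,U_r$ are uniform. Now condition further on $sU_lU_r\le1$, so that $v$ is light. This affects only the pair $(U_l,U_r)$, which becomes uniform on a region of area $q$.

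Almost surely the maximum in \eqref{eq:score} is attained by a single term. This term is $U_l^2$ exactly on the triangle $sU_r<U_l\le1$. The triangle lies in the region and has area $1/(2s)=q\eta/2$. The same holds for $U_r^2$. Hence
\[
D_v=\begin{cases}2D_l&\text{with probability }\eta/2,\\ 2D_r&\text{with probability }\eta/2,\\ D_l+D_r&\text{with probability }1-\eta,\end{cases}
\]
and the case is independent of $(D_l,D_r)$. As $D_l$ and $D_r$ are independent with mean zero, $D_v$ has mean zero and second moment $(1+\eta)(\E D_l^2+\E D_r^2)$. This proves \eqref{eq:var}.

Write $U$ and $D$ for the values at the root. We have $40(1+\eta)^{\log s}\le40e^{1/\ln2}<14^2$. By Lemma~\ref{lem:scale} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rate}
\E\big[\mathbf 1_{U\le1}\,U\,|D|\big]=\frac\gamma2\,\E\big[|D|\ \big|\ U\le1\big]\le7\gamma\,\|\delta\| .
\end{equation}

It remains to integrate along the segment. The function $U(t)$ is continuous from $[0,1]$ to $(0,\infty]$. Let $U^-$ be its minimum and $U^+$ its maximum. Both satisfy the assumptions of Lemma~\ref{lem:scale}. With $\phi(u)=\max\{1-u,0\}$, this gives $\Pr[U^\pm\le1]=2\,\E\,\phi(U^\pm)$. For fixed candidates, $\phi(U(t))$ is Lipschitz in $t$, because $U(t)\le2$ implies $f(x_i+t\delta_i+z_i)\ge w_i/2$ for all $i$. Its oscillation is thus at most the integral of its absolute derivative. By Fubini's theorem and \eqref{eq:rate},
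\[
\Pr[U^-\le1<U^+]=2\,\E\big[\phi(U^-)-\phi(U^+)\big]\le2\int_0^1\E\big[\mathbf 1_{U\le1}\,U\,|D|\big]\,dt\le14\gamma\,\|\delta\| .\qedhere
\]
\end{proof}

\subsection{One Round}

The probability $\gamma$ is exponentially small, so we need a supply of exponentially many shifts that can be searched quickly. Let
\[
m=2s^3,\qquad K=\Big\lceil\frac{m}{\kappa q}\Big\rceil=O(s^4),\qquad \theta=\frac{K\kappa q}{m}.
\]
Then $1\le\theta\le1+1/m$, and so $\theta^s\le e^{1/8}<5/4$. A \emph{round} consists of the following independent random choices, which do not depend on $x$.
\begin{itemize}
\item Every coordinate gets $K$ uniform candidates from $[0,1)\times(0,1]$.
\item Every candidate of coordinate $i$ gets a uniform \emph{$v$-label} in $\ZZ/m\ZZ$ for each inner node $v$ above $i$.
\item Every candidate gets a uniform \emph{final label} in $\ZZ/K\ZZ$.
\end{itemize}

A \emph{selection at $v$} picks one candidate for each coordinate below $v$. It is \emph{valid} if, for every inner node $u$ in the subtree of $v$, the $u$-labels of the picked candidates below $u$ sum to zero. It is \emph{light} at $x$ if it makes $v$ light. Let $\Lambda_v(x)$ be the list of selections at $v$ that are valid and light at $x$. A selection at the root is \emph{eligible} if it is valid and its final labels sum to zero. The point $x$ \emph{accepts} the eligible selections that are light at $x$.

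By Lemma~\ref{lem:pinned},
\begin{equation}\label{eq:list}
\E|\Lambda_v(x)|=K^{|v|}\,m^{-(|v|-1)}\,\gamma_v=\frac mq\,\theta^{|v|}=O(s^4).
\end{equation}
Hence the expected number of selections that $x$ accepts is
\[
\mu=\frac{m\,\theta^s}{qK}=\kappa\,\theta^{s-1}\in\Big[\frac8{15},\frac23\Big].
\]

\begin{lemma}\label{lem:success}
A point $x$ accepts at least one selection with probability at least $\mu/(1+e\mu)>1/5$.
\end{lemma}
\begin{proof}
Let $N$ be the number of accepted selections. We bound $\E[N(N-1)]$. Consider two different selections $\sigma$ and $\sigma'$ at the root. Let $A$ be the set of maximal nodes on whose leaves they agree, and let $a$ be the number of these leaves. For a given $A$ there are at most $K^sK^{s-a}$ such pairs.

Condition on the event that $\sigma$ is accepted. There are $j=s-1-a+|A|$ inner nodes $u$ below which the two selections differ. At each of them, the label sum of $\sigma'$ contains a $u$-label that $\sigma$ does not use. The same is true for the final labels. So $\sigma'$ is eligible with conditional probability $m^{-j}K^{-1}$, independently of all shifts and weights.

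The rule \eqref{eq:score} is monotone. If $\sigma'$ is light, it therefore stays light when the scores at $A$ are replaced by $0$. The latter event depends only on candidates that $\sigma$ does not use, and Lemma~\ref{lem:pinned} bounds its probability. Thus the pairs belonging to $A$ contribute at most
\[
\mu\cdot K^{s-a}\cdot m^{-j}K^{-1}\cdot\kappa^{s-a}q^js^{2|A|}
=\mu^2\,\theta^{-a}\Big(\frac{q\,s^2}{m}\Big)^{|A|}\le\mu^2\,(2s)^{-|A|}.
\]
The tree has fewer than $2s$ nodes, so summing over $A$ gives
\[
\E[N(N-1)]\le\mu^2\Big(1+\frac1{2s}\Big)^{2s}\le e\mu^2 .
\]
Finally, $\Pr[N>0]\ge(\E N)^2/\E[N^2]\ge\mu/(1+e\mu)$.
\end{proof}

\begin{lemma}\label{lem:time}
A round can be drawn, and all selections accepted by $x$ can be listed, in expected time $O(s^6)$.
\end{lemma}
\begin{proof}
Drawing the round and computing the lists at the leaves takes time $O(sK\log s)$. We compute the other lists bottom-up. With every selection in $\Lambda_v(x)$ we store its score, pointers to its two halves, and its $O(\log s)$ label sums for the ancestors of $v$ and for the final labels.

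Let $v$ have children $l$ and $r$. Every member of $\Lambda_v(x)$ is a pair from $\Lambda_l(x)\times\Lambda_r(x)$. We distribute both lists into $m$ buckets by the sum of their $v$-labels. We then enumerate the pairs whose two sums add up to zero, and keep those with $sU_lU_r\le1$. The two lists are independent of each other and of the $v$-labels. By \eqref{eq:list}, the expected number of enumerated pairs is $m\theta^{|v|}/q^2=O(s^5)$. Each costs constant time, and each kept pair costs $O(\log s)$ more. There are $s-1$ inner nodes. At the root we check the final labels and follow the pointers.
\end{proof}

\subsection{The Rounding}

Take an infinite sequence of independent rounds. Each round is drawn when it is first needed and is then stored. Given $x$, find the first round in which $x$ accepts a selection, and take the lexicographically first selection that it accepts there. Let $z\in[0,1)^s$ be the vector of its shifts, and set
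\[
R(x)=\lfloor x+z\rfloor .
\]

\thmRound*
\begin{proof}
By Lemma~\ref{lem:success}, $R(x)$ is almost surely defined, and fewer than $5$ rounds are inspected in expectation. Whether a round is inspected depends only on the earlier rounds, so Lemma~\ref{lem:time} gives (c). Property (a) holds because $z\in[0,1)^s$ and $f$ has period $1$.

For (b), call a round \emph{active} if some point of the segment from $x$ to $y$ accepts a selection in it. Call it \emph{bad} if some eligible selection is light at some but not all points of the segment. Every bad round is active.

Suppose that the first active round is not bad. Then all points of the segment accept the same selections in it, and they use the same $z$. The chosen selection is light along the whole segment. Since $f$ vanishes at the integers, no coordinate of $x'+z$ is an integer for any $x'$ on the segment. Hence $\lfloor x+z\rfloor=\lfloor y+z\rfloor$.

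The expected number of eligible selections is $\mu/\gamma$, and eligibility is independent of the shifts and weights. By Lemma~\ref{lem:stable}, a round is therefore bad with probability at most $14\mu\|x-y\|$. By Lemma~\ref{lem:success}, it is active with probability at least $\mu/(1+e\mu)$. The rounds are independent and identically distributed, so
\[
\Pr[R(x)\ne R(y)]\le\frac{\Pr[\text{bad}]}{\Pr[\text{active}]}\le14\,(1+e\mu)\,\|x-y\|\le40\,\|x-y\| .\qedhere
\]
\end{proof}

\section{A Data Structure for Points in High Dimension}\label{sec:high}

\subsection{Hashing}

A random projection turns the rounding into a hash function for any dimension $d$.

\begin{lemma}\label{lem:lsh}
Let $s\ge1$ be an integer, $c=320\sqrt s$ and $r>0$. There is a random map $h:\RR^d\to\ZZ^s$ with expected evaluation time $O(ds+s^6)$ such that, for all $x\ne y$,
\[
\Pr[h(x)\ne h(y)]\le\frac{\|x-y\|}{2r},\qquad \Pr[h(x)=h(y)]\le\Big(\frac{c\,r}{2\|x-y\|}\Big)^s .
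\]
\end{lemma}
\begin{proof}
Let $G$ be an $s\times d$ matrix of independent standard Gaussians, and let $h(x)=R\big(Gx/(80\sqrt s\,r)\big)$. Since $\E\|G(x-y)\|\le\sqrt s\,\|x-y\|$, the first bound follows from Theorem~\ref{thm:round}(b). If $h(x)=h(y)$, then by Theorem~\ref{thm:round}(a) every coordinate of $G(x-y)$ has absolute value less than $160\sqrt s\,r=cr/2$. These coordinates are independent Gaussians with standard deviation $\|x-y\|$. Their density is less than $1/(2\|x-y\|)$, which gives the second bound.
\end{proof}

In the terminology of~\cite{IM98}, this family is $(r,cr,1/2,2^{-s})$-sensitive. Its exponent is $1/s=O(1/c^2)$, and its evaluation time is $d\cdot c^{O(1)}$. It can therefore also be used for near neighbor search and other applications of Euclidean LSH.

\subsection{Maintaining the $P_i$}

We store the distinct points in a balanced search tree, with a counter for repeated copies. From now on, $n\ge4$ is an upper bound on $|P|$. We rebuild the structure with $n=\max\{4,2|P|\}$ whenever $|P|$ exceeds $n$ or falls below $n/4$. This changes the amortized time by only a constant factor. We may assume $\ell\le\log n$, since otherwise $\ell=\lfloor\log n\rfloor$ gives the claimed bounds. Set
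\[
s=16\ell,\qquad c=320\sqrt s,\qquad b=\Big\lceil\frac{\log n}{2\ell}\Big\rceil,\qquad g=1+\lceil5\cdot2^b\ln n\rceil .
\]
Then $8\log n\le sb\le24\log n$ and $g=O(n^{1/(2\ell)}\log n)$.

Every level $i\in\{1,\dots,L\}$ has $g$ independent tables. The key of a point in a table is the concatenation of $b$ independent hash values from Lemma~\ref{lem:lsh} with $r=r_i$. Points with the same key form a \emph{bucket}. Two points \emph{collide on level $i$} if they share a bucket in one of the tables of that level.

\begin{lemma}\label{lem:collide}
For a fixed set $P$, the following holds with probability at least $1-1/n^2$. On every level $i$, all pairs at distance at most $r_i$ collide, and no pair at distance more than $cr_i$ collides.
\end{lemma}
\begin{proof}
Fix two points at distance $\rho>0$. Consider a level with $\eps_i=\rho/r_i\le1$. One table separates the points with probability at most $\min\{b\eps_i/2,\ 1-2^{-b}\}$. So all $g$ tables separate them with probability at most
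\[
\frac{b\eps_i}2\,(1-2^{-b})^{g-1}\le\frac{b\eps_i}{2}\,n^{-5}.
\]
The $\eps_i$ of these levels sum to at most $2$, for a total of at most $bn^{-5}\le n^{-4}$.

Now consider a level with $\eps_i'=cr_i/\rho<1$. The points share a bucket in one table with probability at most $(\eps_i'/2)^{sb}\le\eps_i'n^{-8}$. The sum over all tables of these levels is at most $2gn^{-8}\le n^{-4}$. A union bound over the fewer than $n^2/2$ pairs completes the proof.
\end{proof}

\subsubsection{The Data Structure}

For every level $i$ we form a hypergraph. Its vertices are the nonempty buckets of the level, together with one private vertex per point. A point is the hyperedge consisting of its $g$ buckets and its private vertex. Two hyperedges intersect exactly if the points collide. We let $P_i$ be a maximal matching in this hypergraph, and we maintain it with the following result.

\begin{theorem}[Assadi and Solomon~\cite{AS21}]\label{thm:as}
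Consider an initially empty hypergraph on a fixed vertex set, whose hyperedges have at most $t$ vertices. A maximal matching, together with the matched hyperedge at each vertex, can be maintained under an oblivious sequence of hyperedge insertions and deletions in expected amortized time $O(t^2)$.
\end{theorem}

We reserve $n(g+1)$ vertices per level and reuse a vertex once no hyperedge contains it. Each table is a balanced search tree that maps keys to vertices. Every point stores its vertices, and every level stores $|P_i|$. The hypergraph updates depend only on the input and the hash functions. They are therefore oblivious to the random choices of the matching algorithm.

\subsubsection{Insertions and Deletions}

To insert a new point on one level, we compute its $g$ keys in expected time
\[
g\,b\cdot O(ds+s^6)=O\big(g\,(d\log n+\log^6n)\big).
\]
We find or create its buckets in time $O(g\log^2n)$ and insert its hyperedge in expected amortized time $O(g^2)$. To delete the last copy of a point, we remove its hyperedge and any buckets that become empty, within the same bounds.

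\subsubsection{Computing the Cluster Center}

Let $p\in P$. Since $P_i$ is maximal, some bucket of $p$ on level $i$ belongs to a matched hyperedge. We define $\pi_i(p)$ to be the matched point at the first such bucket. It can be found in time $O(g)$. To answer {\sc Cluster}$(p,k)$, we look up $p$, determine $i(k)$ from the stored sizes, and return $p^{i(k)}$. If no level has at most $k$ points, we report failure. The query takes time $O(d\log n+gL)$.

\thmDyn*
\begin{proof}
There are $L=O(\log(d\Delta))$ levels, and $g^2=O(n^{1/\ell}\log^2n)$. This gives the time bound. At a fixed time, the event of Lemma~\ref{lem:collide} holds with probability at least $1-1/n^2$. Suppose that it does. Distinct points of $P_i$ do not collide, so they are more than $r_i$ apart. Every $p$ shares a bucket with $\pi_i(p)$, so their distance is at most $cr_i$. The family is therefore $c$-good with $c=O(\sqrt\ell)$, and Lemma~\ref{lem:good} applies.
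\end{proof}

\end{document}
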